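# The Exact Regret Exponent of Deep Ensembles in Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to do *Bayesian optimization* with neural networks is to train a batch of networks from independent initializations and query their maximizers. Dai, Shu, Low and Jaillet (2022) use this *Deep Ensemble* as a baseline without a guarantee: it is their STO-BNTS algorithm with one correction term removed. We determine its worst-case Bayesian regret for infinitely wide ReLU networks in input dimension $d\ge4$. If the network output is inflated by a factor $\beta\ge1$, the regret after $T$ queries is
$$T/\sqrt\beta+\min\{T,\beta^{2d/3}\},$$
up to factors $T^{o(1)}$. Constant or logarithmic inflation therefore gives nearly linear regret. Polynomial inflation makes the method no-regret, and the optimal rate is $T^{4d/(4d+3)}$, below the bound $T^{(2d-1)/(2d)}$ stated for STO-BNTS. The main tool is a law valid for every training set: up to constants, the standard deviation of the ensemble lies between the cube and the square of the posterior standard deviation.

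## 1 Introduction

*Bayesian optimization* (BO) chooses its queries using the uncertainty of a surrogate model. For neural networks (NNs), a popular measure of uncertainty is the disagreement between independently initialized networks [12]. At infinite width, this disagreement does not come from a Bayesian posterior. A network starts as a *Gaussian process* (GP) with one kernel, the NNGP kernel, but is trained with another, the *neural tangent kernel* (NTK) [13].

Dai et al. [6] address this mismatch in their *Sample-Then-Optimize Batch Neural Thompson Sampling* (STO-BNTS). Following He et al. [8], they add an untrained correction term to every network. Treating the trained networks as posterior samples, they obtain regret $\widetilde{\mathcal O}(T^{(2d-1)/(2d)})$. They also test the algorithm without this term, under the name Deep Ensemble, and observe that it stops exploring too early.

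Their algorithm has a second way to increase exploration: it multiplies the network output by a factor $\beta_t$. This raises a question. *Can a larger $\beta_t$ rescue the plain ensemble, and what is the best regret it can reach?* The usual analysis of Thompson sampling (TS) does not apply. ReLU networks are one derivative smoother than samples from the NTK prior, so no fixed rescaling matches the two at all length scales.

Our contributions are as follows:

- For every training set, the ensemble's standard deviation $s$ and the posterior variance $v$ satisfy $c\,v^{3/2}\le s\le C\,v$. Both exponents are attained (Theorem 1).
- With $\beta_t=t^{6/(4d+3)}$, Deep Ensemble has expected regret $\widetilde{\mathcal O}(T^{4d/(4d+3)})$. It needs no correction term, reward perturbation or initialization stage (Theorem 2).
- No nondecreasing schedule $(\beta_t)$ improves this exponent, even if it is tuned to the domain. The schedules used in [6] give Deep Ensemble worst-case regret $T^{1-o(1)}$ (Theorem 3).

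## 2 Background

**Neural Networks and Their Two Kernels.** We use the fully connected ReLU network of [2, 6] with $L\ge2$ hidden layers. Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$. For two inputs at angle $\vartheta_0$, define
$$\cos\vartheta_{l+1}=\cos\vartheta_l+\frac{\sin\vartheta_l-\vartheta_l\cos\vartheta_l}{\pi}.$$
The NNGP kernel $\Sigma$ and the NTK $\Theta$ are
$$\Sigma=\cos\vartheta_L,\qquad \Theta=\Phi(\vartheta_0):=\sum_{l=0}^{L}\cos\vartheta_l\prod_{i=l}^{L-1}\Big(1-\frac{\vartheta_i}{\pi}\Big).$$
We write $G\preceq G'$ if $G'-G$ is a positive semidefinite (psd) kernel. Each summand of $\Theta$ is psd, so $\Sigma\preceq\Theta$.

**Problem Setting.** The domain $\mathcal X$ is any finite subset of $\mathbb S_+$, the unit vectors with nonnegative coordinates. Nonnegativity keeps inputs away from the singularity of $\Theta$ at antipodal pairs. As in [6], the objective is $f\sim\mathcal{GP}(0,\Theta)$, observations carry independent $\mathcal N(0,\sigma^2)$ noise, and each iteration selects $B$ queries $x_t^1,\dots,x_t^B$. With $x^*$ a maximizer of $f$ on $\mathcal X$ and $\Delta(x)=f(x^*)-f(x)$, the regret is
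$$R_T=\sum_{t=1}^{T/B}\sum_{i=1}^B\Delta(x_t^i).$$
Expectations are over $f$, the noise and the initializations.

We fix $d\ge4$, $L$, $B$ and $\sigma>0$. The positive constants $c,C$ depend only on these and may change from line to line. We take $T$ to be a multiple of $2B$, and write $\ell=\log(2T|\mathcal X|)$.

## 3 Deep Ensemble with Inflated Outputs

Algorithm 1 is STO-BNTS without its correction term. The schedule $(\beta_t)$ is deterministic.

> **Algorithm 1: Deep Ensemble**
>
> For $t=1,\dots,T/B$:
> 1. Multiply the output of the network by $\beta_t$, and call the result $F(x;\theta)$.
> 2. For $i=1,\dots,B$, independently:
>    - Draw standard Gaussian parameters $\theta_0$.
>    - Starting from $\theta_0$, minimize $\sum_j(y_j-F(x_j;\theta))^2+\beta_t^2\sigma^2\|\theta-\theta_0\|^2$, where $(x_j,y_j)$ are the data from earlier iterations.
>    - Let $x_t^i$ maximize the trained network over $\mathcal X$.
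> 3. Query $x_t^1,\dots,x_t^B$.

Let $X$ be the observed inputs, $\mathbf y$ their observations, $\mathbf K=\Theta(X,X)$, and
$$w(x)=(\mathbf K+\sigma^2I)^{-1}\Theta(X,x).$$
The posterior of $f(x)$ has mean $\mu(x)=w(x)^\top\mathbf y$ and variance $v(x)=\Theta(x,x)-w(x)^\top\Theta(X,x)$. At infinite width the trained network is [8, 13]
$$F(x)=\mu(x)+\beta_te(x),\qquad e(x)=g(x)-w(x)^\top g(X),\qquad g\sim\mathcal{GP}(0,\Sigma),\tag{1}$$
with a fresh $g$ for every query. We take (1) as the definition of the infinite-width algorithm. The *spread* $s(x)$ is the standard deviation of $e(x)$ given the data.

## 4 Theoretical Results

We first compare the spread with the posterior variance (Sec. 4.1). We then give matching upper and lower bounds on the regret (Secs. 4.2 and 4.3).

### 4.1 The Spread of the Ensemble

**Theorem 1** (proof in Appendix B). *For every finite list of inputs in $\mathbb S_+$ and every $x\in\mathbb S_+$,*
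$$c\,v(x)^{3/2}\le s(x)\le C\,v(x).$$
*Here the constants depend only on $d$ and $L$.*

An exact posterior sample has standard deviation $v^{1/2}$. The ensemble is therefore overconfident by a factor between the orders $v^{-1/2}$ and $v^{-1}$, however the data are placed.

Both extremes occur. If only $x$ has been observed, then $s(x)=v(x)/(L+1)$. Suppose instead that the two points at angle $h$ on either side of $x$ have been observed many times. Their total weights tend to $\frac12+O(h^2)$ each, so $e(x)$ is essentially a second difference of $g$. Then $v(x)\asymp h$ and $s(x)\asymp h^{3/2}$.

### 4.2 Regret Upper Bound

**Theorem 2** (proof in Appendix C). *For every finite $\mathcal X\subset\mathbb S_+$ and every schedule with $\beta_t\ge1$,*
$$\mathbb E R_T\le C\ell^{C}\Big(\sum_{t\le T/B}\beta_t^{-1/2}+\max_{t\le T/B}\beta_t^{2d/3}\Big).$$
*In particular, $\beta_t=t^{6/(4d+3)}$ gives $\mathbb ER_T=\widetilde{\mathcal O}(T^{4d/(4d+3)})$.*

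The first term comes from Theorem 1. The inflated spread is at least of order $\beta v^{3/2}$, which covers the posterior error $v^{1/2}$ until that error falls to $\beta^{-1/2}$.

The second term is the cost of excess exploration. Intuitively, $n$ evenly spread queries give $v\approx n^{-1/d}$. About $\beta^{2d/3}$ queries are then needed before the inflated spread drops below the range of $f$.

### 4.3 Regret Lower Bound

Both terms are necessary, and one domain exhibits both.

**Theorem 3** (proof in Appendix D). *Let $T$ be sufficiently large and $1\le\beta\le\sqrt T$. There is a domain $\mathcal X\subset\mathbb S_+$ with at most $T^d$ points such that:*

*(a) if $0\le\beta_t\le\beta$ in the first half of the iterations, then $\mathbb ER_T\ge T^{1-C/\log\log T}/\sqrt\beta$;*

*(b) if $\beta_t\ge\beta$ in the second half of the iterations, then $\mathbb ER_T\ge\min\{T,\beta^{2d/3}\}/\log^CT$.*

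Every nondecreasing schedule satisfies (a) or (b). Combining the two theorems gives the following.

**Corollary 1.** *For a constant schedule $\beta_t=\beta\ge1$,*
$$\sup_{|\mathcal X|\le T^d}\mathbb ER_T=T^{o(1)}\Big(\frac T{\sqrt\beta}+\min\{T,\beta^{2d/3}\}\Big),$$
*uniformly in $\beta$. On the domain of Theorem 3 for $\beta=T^{6/(4d+3)}$, every nonnegative nondecreasing schedule has $\mathbb ER_T\ge T^{4d/(4d+3)-o(1)}$.*

The theory of [6] uses logarithmic $\beta_t$, and its experiments use $\beta_t=1$. By (a), both choices give Deep Ensemble worst-case regret $T^{1-o(1)}$.

### 4.4 Discussion

The exponent $4d/(4d+3)$ is smaller than the exponent $(2d-1)/(2d)$ of [6]. This does not make Deep Ensemble better than exact TS, for which our argument gives $\widetilde{\mathcal O}(\sqrt T)$ (Remark 1 in Appendix C). Inflation makes the plain ensemble no-regret, but leaves a polynomial gap to posterior sampling that widens with the dimension.

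We analyze the loss as printed in [6], which leaves the targets unperturbed. With noisy observations, exact posterior sampling needs random target noise as well as the correction term [8]. Our theorems do not cover variants with target noise.

## 5 Related Works

Lee et al. [13] derived the infinite-width law of a deep ensemble. He et al. [8] showed that its covariance is at most the NTK posterior covariance, and Theorem 1 sharpens this ordering pointwise. Later works decompose the ensemble variance [11] or relate it to random network distillation [21].

Regret bounds are known for ensembles and networks trained on perturbed rewards [9, 10, 18], and for sequential and parallel TS with GP samples [5, 19, 20]. Oliveira [15] analyzes policies that retrain a nonlinear model from a random initialization, under assumptions on that initialization. We know of no earlier determination of the regret of plain ReLU ensembles.

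Several proof ideas have earlier sources:

- The lower bound in Theorem 1 is an interpolation inequality of Agmon's type.
- Its upper bound is a pointwise form of superconvergence [16]. The use of a distance weight is inspired by Mayboroda and Maz'ya's gradient bound for biharmonic functions on arbitrary domains [14].
- The unsaturated-point argument is from [1, 5].
- Grill et al. [7] counted the near-optimal points of Brownian motion.
- Abandoning a good arm after unlucky observations is the standard failure of greedy algorithms [3].

## 6 Conclusion

Retraining ordinary ReLU networks from random initializations is a no-regret strategy once their outputs are inflated polynomially. Its optimal worst-case exponent over nondecreasing schedules is exactly $4d/(4d+3)$.

The results concern expected regret at infinite width, with $d\ge4$ and nonnegative inputs. Theorem 3(a) uses a constructed domain, and we have not proved it for a regular grid. Non-monotone schedules, target noise and finite width remain open.

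## References

[1] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[2] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[3] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. NeurIPS, 2023.

[4] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[5] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[6] Z. Dai, Y. Shu, B. K. H. Low, and P. Jaillet. Sample-then-optimize batch neural Thompson sampling. NeurIPS, 2022.

[7] J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. NeurIPS, 2018.

[8] B. He, B. Lakshminarayanan, and Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

[9] D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

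[10] Y. Jia, W. Zhang, D. Zhou, Q. Gu, and H. Wang. Learning neural contextual bandits through perturbed rewards. ICLR, 2022.

[11] S. Kobayashi, P. Vilimelis Aceituno, and J. von Oswald. Disentangling the predictive variance of deep ensembles through the neural tangent kernel. NeurIPS, 2022.

[12] B. Lakshminarayanan, A. Pritzel, and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. NeurIPS, 2017.

[13] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[14] S. Mayboroda and V. Maz'ya. Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. Invent. Math. 175, 2009.

[15] R. Oliveira. Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. arXiv:2605.13160, 2026.

[16] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. Math. Comp. 68, 1999.

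[17] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. JASA 62, 1967.

[18] J. Sun, W. Wang, and P. Xu. Provable anytime ensemble sampling algorithms in nonlinear contextual bandits. arXiv:2510.10730, 2025.

[19] S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

[20] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[21] M. A. Zanger, Y. Wu, P. R. van der Vaart, W. Böhmer, and M. T. J. Spaan. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.

## Appendix A: Preliminaries

All measures below are signed and finitely supported. We write $\nu(\varphi)=\int\varphi\,d\nu$, $G[\nu,\nu']=\iint G\,d\nu\,d\nu'$ and $\|\nu\|^2=\Theta[\nu,\nu]$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$ on $\mathbb S$, and let $\|\cdot\|_+$ be the norm of the Sobolev space $H^{d/2+1}(\mathbb S)$.

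**Lemma 1.**

*(a) On spherical harmonics of degree $k$, the eigenvalues of $\Theta$ and $\Sigma$ have order $(1+k)^{-d}$ and $(1+k)^{-d-2}$. In particular, $\mathcal H=H^{d/2}(\mathbb S)$ with equivalent norms.*

*(b) $\Phi$ is analytic on $[0,\pi)$, including the endpoint $0$, and $\Phi'(0)=-a$, where $a=L(L+1)/(2\pi)$.*

*(c) On $\mathbb S_+\times\mathbb S_+$ we have $\Theta(y,z)=-a|y-z|+\Gamma(y,z)$. Here $\Gamma$ is a symmetric kernel on $\mathbb S$ with $\|\int\Gamma(\cdot,z)\,d\nu(z)\|_+\le C\|\nu\|$.*

*Proof.* (a) For large $k$ of either parity, this is [4, Corollaries 2 and 3]. Both kernels are power series in $y\cdot z$ with nonnegative coefficients, so infinitely many coefficients of each parity must be positive. The degree-$k$ eigenvalue of $(y\cdot z)^n$ is nonnegative, and is positive when $n-k$ is even and nonnegative. Hence no eigenvalue vanishes.

(b) The quantity $1-\cos\vartheta_1$ is an entire function of $\vartheta_0$ of the form $\frac12\vartheta_0^2(1+O(\vartheta_0))$. Thus $\vartheta_1=2\arcsin\sqrt{(1-\cos\vartheta_1)/2}$ is analytic on $[0,\pi)$, with derivative $1$ at $0$. The same follows for every $\vartheta_l$, and $\Phi'(0)=-\sum_l(L-l)/\pi$.

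(c) Put $u=y\cdot z$ and $\Gamma=\chi(u)(\Theta+a\sqrt{2-2u})$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes near $-1$. By (b), near $u=1$ this is an analytic function plus $(1-u)^{3/2}$ times an analytic function.

We apply [4, Theorem 1]. For a function that is smooth on $(-1,1)$ and has termwise differentiable endpoint expansions whose non-integer exponents are at least $3/2$, it gives eigenvalues $O(k^{-d-2})$. Together with (a), this proves the bound. ∎

We also use the following standard facts.

- **(S1)** The harmonics of degree $k$ form a space of dimension at most $C(1+k)^{d-2}$. They satisfy $\|Y\|_\infty\le C(1+k)^{d/2-1}\|Y\|_2$ and $\|\nabla Y\|_\infty\le k\|Y\|_\infty$.
- **(S2)** $H^{d/2+1}(\mathbb S)$ embeds in $C^{1,1/2}(\mathbb S)$. A smooth bump of height $1$ at length scale $\rho\le1$ has $\|\psi\|_{\mathcal H}^2\le C/\rho$.
- **(S3)** If $Z$ is Gaussian and $\psi$ has Cameron–Martin norm $n$, then $\mathbb P(Z+\psi\in A)\ge e^{-n^2}\mathbb P(Z\in A)^2$. This is Cauchy–Schwarz applied to the likelihood ratio.

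Finally, fix $\kappa=C\sqrt\ell\ge1$ so that, for each query, each of the following events fails with probability at most $(10T)^{-2}$:
$$E^f:\quad |f|,|\mu|\le\kappa\ \text{ and }\ |f-\mu|\le\kappa\sqrt v\ \text{ on }\mathcal X;\qquad\qquad E^g:\quad |e|\le\kappa s\ \text{ on }\mathcal X.$$
For $E^g$ this holds conditionally on $f$ and the history. Both are Gaussian union bounds. The variable $\mu(x)$ is sub-Gaussian because it is a conditional expectation of $f(x)$.

## Appendix B: Proof of Theorem 1

Fix $x$ and the data, and let $\nu=\delta_x-\sum_iw_i(x)\delta_{x_i}$. The function $u=\int\Theta(\cdot,z)\,d\nu(z)$ satisfies
$$u(x)=v,\qquad u(x_i)=\sigma^2w_i,\qquad\text{and so}\qquad \|\nu\|^2+\sigma^2|w|^2=v.\tag{2}$$
For an orthonormal basis $(Y_{kj})_j$ of the degree-$k$ harmonics, put $A_k^2=(1+k)^{-d}\sum_j\nu(Y_{kj})^2$. Lemma 1(a) gives
$$\sum_kA_k^2\asymp\|\nu\|^2\le v,\qquad s^2=\Sigma[\nu,\nu]\asymp\sum_k\frac{A_k^2}{(1+k)^2}.\tag{3}$$

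**The lower bound.** By (S1) and Cauchy–Schwarz, for every $K\ge1$,
$$v=u(x)\le C\sum_k\frac{A_k}{1+k}\le C\sqrt K\,s+C\sqrt{v/K}.$$
Take $K=C'/v$ with $C'$ large. The last term is then at most $v/2$, so $s\ge cv^{3/2}$.

**The upper bound.** We begin with two inequalities between kernels.

**Lemma 2.** *For $y,z\in\mathbb R^d$, let $r=|y|$, $r'=|z|$, $S=r+r'$, and*
$$G_1=S-|y-z|,\qquad G_3=|y-z|^3-r^3-r'^3+3S\,y\cdot z.$$
*Then $SG_1\succeq rr'+y\cdot z$ and $G_3\preceq24\,rr'G_1$.*

*Proof.* All four kernels vanish if $y$ or $z$ is zero, so assume $r,r'>0$. The kernel $Q=2(rr'+y\cdot z)$ is psd, and $|y-z|^2=S^2-Q$. For $p>0$, the kernel $S^{-p}$ is a positive mixture of the kernels $e^{-tr}e^{-tr'}$, hence psd.

Write $1-\sqrt{1-t}=\sum_{n\ge1}c_nt^n$, where $c_n>0$ and $c_1=\frac12$. Binomial expansion gives
$$G_1=\sum_{n\ge1}c_nQ^nS^{1-2n},\qquad G_3=\sum_{n\ge2}\frac{3c_n}{2n-3}Q^nS^{3-2n}.$$
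In $G_3$ the low-order terms cancel, because $S^3-r^3-r'^3+3S\,y\cdot z=\frac32QS$. Every term of $SG_1$ is psd and the first is $Q/2$. This proves the first claim.

For the second, write $S=2\sqrt{rr'}\cosh\tau$ with $\tau=\frac12\log(r/r')$. Then $\operatorname{sech}^p$ is a positive definite function of $\tau$, and hence so is
$$-(\operatorname{sech}^p)''=p(p+1)\operatorname{sech}^{p+2}-p^2\operatorname{sech}^p.$$
For $p\ge1$ this yields $S^{-p}\preceq8rr'S^{-p-2}$. Apply it with $p=2n-3$ to each term of $G_3$. ∎

**Lemma 3.** *For every $K\ge1$, we have $\sum_{k\le K}A_k^2\le CKv^2$.*

*Proof.* Let $r(y)=|y-x|$, let $0<h\le1$, and put $\tilde\nu=\nu/(r+h)$. Define two measures of total mass zero by
$$\lambda_1(\varphi)=\tilde\nu\big(r\,(\varphi-\varphi(x))\big),\qquad\lambda_2(\varphi)=h\,\tilde\nu\big(\varphi-\varphi(x)\big).$$
Then $\nu=\lambda_1+\lambda_2+\nu(1)\delta_x$. Set
$$m=\tilde\nu(r),\qquad\mathbf m=\int(y-x)\,d\tilde\nu(y),\qquad Z^2=\|\lambda_1\|^2+h(m^2+|\mathbf m|^2).$$
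We will show that $Z\le Cv/\sqrt h$ for small $h$.

*Step 1: the distance kernel.* Evaluate $G_1$ and $G_3$ at $(y-x,z-x)$. By symmetry, Lemma 2 and Lemma 1(c),
$$-\iint|y-z|\,d\lambda_2\,d\lambda_1=\frac h2(SG_1)[\tilde\nu,\tilde\nu]\ge\frac h2(m^2+|\mathbf m|^2),\tag{4}$$
$$G_3[\tilde\nu,\tilde\nu]\le24\,(rr'G_1)[\tilde\nu,\tilde\nu]=-24\iint|y-z|\,d\lambda_1\,d\lambda_1\le C\|\lambda_1\|^2.\tag{5}$$

*Step 2: $\lambda_2$ is small on smooth functions.* For $\varphi$ on $\mathbb R^d$, let
$$\Lambda\varphi=\tilde\nu(\varphi-\varphi(x))-\mathbf m\cdot\nabla\varphi(x).$$
This functional annihilates affine functions. By scaling and rotation invariance,
$$|y|^3=c\int_{\mathbb R^d}\big(\cos(\xi\cdot y)-1+\tfrac12(\xi\cdot y)^2\big)|\xi|^{-d-3}\,d\xi.$$
Applying $\Lambda$ to $|y-z|^3$ in both variables gives $G_3[\tilde\nu,\tilde\nu]=c\int|\widehat\Lambda(\xi)|^2|\xi|^{-d-3}d\xi$. By (5), therefore, $|\Lambda\varphi|\le CZ\|\varphi\|_{H^{(d+3)/2}(\mathbb R^d)}$.

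By the Sobolev trace theorem, functions in $H^{d/2+1}(\mathbb S)$ extend boundedly to $H^{(d+3)/2}(\mathbb R^d)$ with zero normal derivative. For $\varphi$ on the sphere we thus obtain
$$|\lambda_2(\varphi)|\le CZ\big(\sqrt h\,|\nabla\varphi(x)|+h\|\varphi\|_+\big)\le C\sqrt h\,Z\|\varphi\|_+.\tag{6}$$
Lemma 1(c) and the identity $\lambda_2(r)=hm$ now give
$$|\Gamma[\lambda_2,\lambda_1]|\le C\sqrt h\,Z^2,\qquad|\Theta[\lambda_2,\delta_x]|\le C\sqrt h\,Z.\tag{7}$$

*Step 3: the total mass.* Since $\Theta[\nu,\delta_x]=v$,
$$\nu(1)\|\delta_x\|^2=v-\Theta[\lambda_1,\delta_x]-\Theta[\lambda_2,\delta_x].\tag{8}$$
We have $1\in\mathcal H$ and $\lambda_1(1)=0$, so $|t|\le C\|\lambda_1-t\delta_x\|$ for every real $t$. The triangle inequality then gives
$$\|\lambda_1\|^2-\frac{\Theta[\lambda_1,\delta_x]^2}{\|\delta_x\|^2}=\min_t\|\lambda_1-t\delta_x\|^2\ge c\|\lambda_1\|^2.\tag{9}$$

*Step 4: the normal equations.* By (2),
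$$\Theta[\nu,\lambda_1]=\lambda_1(u)=-\sigma^2\sum_i\frac{r(x_i)}{r(x_i)+h}w_i^2-vm\le\frac{vZ}{\sqrt h}.$$
On the other hand, (4) and (7)–(9) give
$$\Theta[\nu,\lambda_1]=\|\lambda_1\|^2+\Theta[\lambda_2,\lambda_1]+\nu(1)\Theta[\delta_x,\lambda_1]\ge cZ^2-C\sqrt h\,Z^2-CvZ.$$
Hence $Z\le Cv/\sqrt h$ whenever $h$ is at most a constant $h_0$.

*Step 5: conclusion.* Take $h=\min\{h_0,1/K\}$. Let $\varphi$ have degree at most $K$ and $\|\varphi\|_{\mathcal H}\le1$. Then $|\varphi(x)|\le C$ and $\|\varphi\|_+\le CK$, and (S1) gives $|\nabla\varphi(x)|\le C\sqrt K$. The first inequality of (6), together with (7) and (8), yields
$$|\nu(\varphi)|\le C(Z+v)\le C\sqrt K\,v.$$
Taking the supremum over $\varphi$ proves the lemma. ∎

Summing Lemma 3 over dyadic blocks gives
$$\sum_{k>K}\frac{A_k^2}{(1+k)^2}\le\frac{Cv^2}K\qquad(K\ge1).\tag{10}$$
Taking $K=1$ in Lemma 3 and in (10), we obtain $s\le Cv$ from (3). ∎

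## Appendix C: Proof of Theorem 2

Index the queries by $q=1,\dots,T$. Let $\nu_q$, $v_q$, $s_q$ and $A_{q,k}$ be the quantities of Appendix B at the query point $x_q$, computed from the data of earlier iterations. Put
$$\gamma=\frac{2(d-1)(d-3)}{3(d-2)}\ge1.$$

**Lemma 4.** *Let $0<\rho\le1$ and $0<\tau\le\rho^{3/2}$. For any sequence of queries, a ball of radius $\rho$ contains at most $C\tau^{-2d/3}\rho^\gamma$ queries with $s_q\ge\tau$.*

*Proof.* In $\mathcal H\oplus\mathbb R^T$, consider the vectors $(\Theta(\cdot,x_q),\sigma\mathbf e_q)$. Subtract from each its projection onto the span of the vectors from earlier iterations. The residual has squared norm $v_q+\sigma^2\le C$, and its inner product with $(\varphi,0)$ is $\nu_q(\varphi)$.

Residuals from different iterations are orthogonal. Bessel's inequality, applied to each of the $B$ batch positions, gives $\sum_q\nu_q(\varphi)^2\le C\|\varphi\|_{\mathcal H}^2$. Hence $\sum_qA_{q,k}^2\le C(1+k)^{d-2}$. Since $d\ge4$,
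$$\sum_q\sum_{k\le K}\frac{A_{q,k}^2}{(1+k)^2}\le CK^{d-3}.\tag{11}$$

Set $h=\tau^{2/3}\rho^{(d-1)/(3d-6)}$. The exponent of $\rho$ is at most $\frac12$, so $\tau\le h\le\rho$. Partition the ball into at most $C(\rho/h)^{d-1}$ cells of diameter at most $h$. Call a query *early* if its cell held fewer than $1/h$ observations when it was chosen. There are at most $C\rho^{d-1}h^{-d}$ early queries.

Any other query has $v_q\le Ch$. To see this, use the average of its cell's observations as a linear predictor, and note that $\mathbb E(f(y)-f(z))^2\le C|y-z|$.

Suppose $n$ of these other queries have $s_q\ge\tau$. By (3), (10) and (11),
$$n\tau^2\le CK^{d-3}+Cnh^2/K.$$
Taking $K=\lceil2Ch^2/\tau^2\rceil$ gives $n\le C\tau^{-2}(h/\tau)^{2d-6}$. For our choice of $h$, both counts are at most $C\tau^{-2d/3}\rho^\gamma$. ∎

**Lemma 5.** *Let $1/T\le\epsilon\le1$. Let $N_\epsilon$ be the number of balls of radius $\epsilon^2$ needed to cover $\mathcal X_\epsilon=\{x\in\mathcal X:\Delta(x)\le\epsilon\}$. Then $\mathbb EN_\epsilon\le C\ell^{d-1}$.*

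*Proof.* Let $\rho=C_1\ell\epsilon^2$ with $C_1$ large. It suffices to cover $\mathcal X_\epsilon$ by $C$ balls of radius $\rho$ in expectation. This is trivial if $\rho>1$.

Otherwise, take a maximal $\rho$-separated subset of $\mathbb S$. For each of its points $z$, choose a bump $0\le\psi_z\le2\epsilon$ that equals $2\epsilon$ within distance $\rho$ of $z$ and vanishes beyond distance $2\rho$. By (S2), we can ensure $\|\psi_z\|^2_{\mathcal H}\le1/\ell$.

If $\mathcal X_\epsilon$ comes within $\rho$ of $z$, then every maximizer of $f+\psi_z$ is within $2\rho$ of $z$. The likelihood ratio of $f+\psi_z$ to $f$ is at most $e^\xi$, where $\xi$ is centered Gaussian with variance at most $1/\ell$. For a large constant $C_2$, it follows that
$$\mathbb P\big(\operatorname{dist}(z,\mathcal X_\epsilon)\le\rho\big)\le e^{C_2}\,\mathbb P(|x^*-z|\le2\rho)+\mathbb E[e^\xi;\,\xi>C_2],$$
and the last term is at most $T^{-2d}$. Now sum over $z$. There are at most $CT^{2d}$ such points, and their balls of radius $2\rho$ have bounded overlap. ∎

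For a query in iteration $t$, define
$$b(x)=(1+\kappa)\beta_ts(x),\qquad Y_q=\min\{b(x_q),\kappa\}\,\mathbf 1\{\Delta(x_q)\le2b(x_q)\}.$$

**Lemma 6.** $\mathbb E\Delta(x_q)\le C\big(\mathbb EY_q+\kappa^{3/2}\beta_t^{-1/2}+\kappa/T\big)$.

*Proof.* By Cauchy–Schwarz, failures of $E^f$ and $E^g$ contribute at most $C\kappa/T$. Condition on $f$ and the history, and assume $E^f$.

Theorem 1 gives $\kappa\sqrt v\le\beta_ts+\eta$ with $\eta=C\kappa^{3/2}\beta_t^{-1/2}$. Thus $|f-\mu|\le\beta_ts+\eta$, and on $E^g$ we have $|F-f|\le b+\eta$.

Let $U=\{x:\Delta(x)\le b(x)+2\eta\}$. With probability at least $0.15$, we have $e(x^*)\ge s(x^*)$, and then $F(x^*)\ge f(x^*)-\eta$. Together with $E^g$, this forces $x_q\in U$. Hence $x_q\in U$ with conditional probability at least $0.1$.

Let $\bar x$ minimize $b$ over $U$. On $E^g$, the inequality $F(x_q)\ge F(\bar x)$ gives
$$\Delta(x_q)\le2b(\bar x)+b(x_q)+4\eta.$$
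If $\Delta(x_q)\le2b(x_q)$, then $\Delta(x_q)\le2Y_q$, since $\Delta\le2\kappa$. Otherwise, $\Delta(x_q)\le4\min\{b(\bar x),\kappa\}+8\eta$.

It remains to bound $\min\{b(\bar x),\kappa\}$ when $b(\bar x)\ge2\eta$. In that case, $x_q\in U$ implies $Y_q\ge\min\{b(\bar x),\kappa\}$. So this minimum is at most ten times the conditional expectation of $Y_q$. ∎

**Completing the proof.** Let $\bar\beta=\max_t\beta_t$. We may assume $\bar\beta\le T$, because $\mathbb ER_T\le C\kappa T$ always. We bound $\sum_qY_q$ according to the size of $b(x_q)$.

- *Values above $\frac12$.* Lemma 4 with $\rho=1$ allows at most $C(\kappa\bar\beta)^{2d/3}$ such queries. Each contributes at most $\kappa$.
- *Values in $(\epsilon/4,\epsilon/2]$, for dyadic $\epsilon\in[\bar\beta^{-1/2},1]$.* If $Y_q>0$, then $x_q\in\mathcal X_\epsilon$ and $s_q\ge\tau:=\epsilon/(8\kappa\bar\beta)$. Since $\tau\le\epsilon^3$, Lemma 4 applies with $\rho=\epsilon^2$. These queries contribute at most
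$$CN_\epsilon(\kappa\bar\beta)^{2d/3}\epsilon^{1+2\gamma-2d/3}.$$
The exponent of $\epsilon$ equals $\frac{2d^2-9d+6}{3(d-2)}$, which is positive for $d\ge4$.
- *All smaller values.* These contribute at most $T\bar\beta^{-1/2}\le B\sum_t\beta_t^{-1/2}$.

Taking expectations and applying Lemmas 5 and 6 proves Theorem 2. ∎

**Remark 1 (exact posterior samples).** Suppose instead that $e$ is a centered posterior sample, so $s=\sqrt v$, and that $\beta_t=\kappa$. The proof of Lemma 6 then holds with $\eta=0$. A query at level $\epsilon$ has $v_q\ge c\epsilon^2/\kappa^4$, so it is early for cells of diameter $h=c'\epsilon^2/\kappa^4$. There are at most $C\ell^CN_\epsilon\epsilon^{-2}$ such queries in $\mathcal X_\epsilon$, and at most $C\ell^C$ queries with $b>\frac12$. Summing over $\epsilon\ge T^{-1/2}$ gives $\mathbb ER_T\le C\ell^C\sqrt T$.

## Appendix D: Proof of Theorem 3

**The domain.** Fix a closed cap $V\subset\mathbb S_+$ and a closed great-circle arc in $\mathbb S_+$ disjoint from $V$. Set
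$$\rho=\frac1{\beta\log^2T},\qquad N=\Big\lceil\frac{\sqrt{\log T}}\rho\Big\rceil,\qquad M=\frac{2a\rho N}{\sigma^2}\asymp\sqrt{\log T}.$$
Let $p$ be the least power of two with $M^{p/2-1}\ge T^2$, so that $p\asymp\log T/\log\log T$.

The domain consists of a maximal $T^{-1}$-separated subset of $V$, together with points $z_0,\dots,z_p$ along the arc at angular spacing $\rho$. Thus $\ell\asymp\log T$. We call $z_1,\dots,z_{p-1}$ the *interior* points.

### D.1 Too Little Inflation

We consider only the first $T/2$ queries, and put $\epsilon=\sqrt\rho$. Let $n_j$ and $\bar y_j$ be the current number and average of the observations at $z_j$. Write
$$D_j\varphi=\varphi(z_{j+1})-2\varphi(z_j)+\varphi(z_{j-1}).$$

**Lemma 7.** *With probability at least $1-1/T$, every trained network satisfies $|F|\le T$ on $\mathcal X$ and, for every interior $j$ with $n_j\ge1$,*
$$\Big|D_jF+\frac{2a\rho n_j}{\sigma^2}\big(\bar y_j-F(z_j)\big)\Big|\le\epsilon.\tag{12}$$

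*Proof.* The first claim follows from $E^f$, $E^g$ and $\beta_t\le\sqrt T$. For the second, write
$$F=\beta_tg+\sum_i\alpha_i\Theta(\cdot,x_i),\qquad\alpha=(\mathbf K+\sigma^2I)^{-1}(\mathbf y-\beta_tg(X)).$$
Then $\sigma^2\alpha_i=y_i-F(x_i)$. On $\mathcal X$, define
$$\varphi_j(z)=D_j\Theta(\cdot,z)+2a\rho\,\mathbf 1\{z=z_j\}.$$
The quantity inside the absolute value in (12) equals $\beta_tD_jg+\alpha^\top\varphi_j(X)$.

By Lemma 1(b), $\varphi_j=O(\rho^2)$ at $z_0,\dots,z_p$. Near $V$, the function $z\mapsto D_j\Theta(\cdot,z)$ is smooth, with each derivative $O(\rho^2)$. Using $p+1$ bumps and a fixed cutoff, we can extend $\varphi_j$ to the sphere with $\|\varphi_j\|_{\mathcal H}\le Cp\rho^{3/2}$.

Let $\mathbf b=(\mathbf K+\sigma^2I)^{-1}\varphi_j(X)$. Three terms remain to be bounded.

- $D_jg$ has variance at most $C\rho^3$, by Lemma 1(a) and (S2).
- Given the data, $\mathbf b^\top g(X)$ is centered Gaussian with variance at most $\mathbf b^\top\mathbf K\mathbf b\le\|\varphi_j\|_{\mathcal H}^2$.
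- $\mathbf b^\top\mathbf y$ is the posterior mean of the centered Gaussian variable $\xi$ with $\operatorname{Cov}(\xi,f(\cdot))=\varphi_j$ and variance $\|\varphi_j\|_{\mathcal H}^2$. By Jensen's inequality, it is sub-Gaussian with that variance.

A union bound over the queries and $j$ shows that the error is at most $Cp\beta\rho^{3/2}\sqrt{\log T}\le\epsilon$. ∎

**Lemma 8.** *Assume the event of Lemma 7, and put $f_0=f(z_0)$. Suppose $|f_0|\le T$ and all interior counts are at least $N$. Suppose also that one interior index $J$ has $\bar y_J\le f_0-4\epsilon$, while all others have $\bar y_j\ge f_0-2\epsilon$. Then $z_J$ does not maximize $F$.*

*Proof.* Suppose it does. Then $D_JF\le0$, so (12) gives $F(z_J)\le\bar y_J+\epsilon\le f_0-3\epsilon$. Hence
$$W_j:=f_0-2\epsilon-F(z_j)\ge W_J\ge\epsilon\qquad\text{for all }j.$$
For interior $j\ne J$, (12) gives
$$W_{j+1}-2W_j+W_{j-1}\ge MW_j-\epsilon.$$
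So $W_j\ge W_{j-1}$ implies $W_{j+1}\ge MW_j$.

If $J\le p/2$, induction from $j=J+1$ gives $W_p\ge M^{p/2-1}\epsilon\ge T^{3/2}$. This contradicts $|F|\le T$. If $J>p/2$, run the induction toward $z_0$ instead. ∎

**Step 1: an objective that is nearly flat on the arc.** Dudley's entropy bound gives a constant $C_0$ with $\mathbb P(\max_{\mathcal X}|f|\le C_0)\ge\frac12$. In addition, for $0\le i\le\log_2p$, require the increment of $f$ across each of the $p/2^i$ dyadic blocks of length $2^i$ to have absolute value at most $\epsilon2^{-i-1}$. Each such event has probability at least $c2^{-3i/2}$.

For a centered Gaussian vector, a symmetric slab is positively correlated with every symmetric convex set (the Khatri–Šidák lemma [17]). All these events therefore hold together with probability at least
$$\tfrac12\prod_i(c2^{-3i/2})^{p/2^i}\ge e^{-Cp}.$$
Next, shift $f$ by a fixed smooth function that is $-2C_0$ on $V$ and $0$ on the arc. By (S3), the set
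$$\mathcal E=\big\{f:\ |f_0|\le C_0,\ \ |f(z_j)-f_0|\le\epsilon\text{ for all }j,\ \ f\le f_0\text{ on }\mathcal X\cap V\big\}$$
has probability at least $e^{-Cp}$.

**Step 2: some interior point is abandoned.** Give each point its own i.i.d. noise sequence, and let $S_{j,n}$ be the partial sums at $z_j$. Let $\mathcal A_j$ be the event that $z_j$ is queried at most $4N$ times. Condition on $f\in\mathcal E$.

We use the line-crossing bound
$$\mathbb P(\exists n:S_{j,n}>a_1+a_2n)\le e^{-2a_1a_2/\sigma^2}\qquad(a_1,a_2>0).$$
It shows that, with probability at least $1-2pe^{-cM}\ge\frac12$,
$$|S_{j,n}|\le\epsilon n/2\qquad\text{for all interior }j\text{ and all }n\ge N.\tag{13}$$

Stop at the end of the first iteration in which all interior counts have reached $N$. If this never happens, some $\mathcal A_j$ holds. Otherwise, at the stopping time some interior $J$ has $n_J<N+B\le2N$.

Suppose (13) holds at the current counts. Given $f$ and the history, the unused noises are still i.i.d., so the following two events are independent.

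- For each interior $j\ne J$ and every $i$, the next $i$ noises at $z_j$ sum to at least $-\epsilon(N+i)/2$. This has probability at least $1-pe^{-cM}\ge\frac12$.
- The unused noises at $z_J$ up to index $3N$ sum to at most $-21\epsilon N$, and the next $B$ are negative. This has probability at least $e^{-CM}$.

On both events, $\bar y_j\ge f_0-2\epsilon$ from then on for every interior $j\ne J$. Also $\bar y_J\le f_0-4\epsilon$ whenever $3N\le n_J<3N+B$. A batch cannot jump over this range. On the event of Lemma 7, Lemma 8 shows that $z_J$ is never queried again once its count enters the range, so $\mathcal A_J$ holds.

Consequently,
$$\mathbb P\Big(f\in\mathcal E,\ \bigcup_j\mathcal A_j\Big)\ge e^{-Cp}e^{-CM}-\frac1T.$$
Since $M\le p=o(\log T)$, some fixed interior $j$ has $\mathbb P(f\in\mathcal E,\ \mathcal A_j)\ge e^{-Cp}$.

**Step 3: the abandoned point can be the best one.** Let $\psi$ be a bump equal to $3\epsilon$ at $z_j$ and $0$ on the rest of $\mathcal X$. By (S2), $\|\psi\|_{\mathcal H}\le C$. Add $\psi$ to $f$, and subtract $3\epsilon$ from each of the first $4N$ noises at $z_j$. This shift has squared Cameron–Martin norm at most $C+36N\epsilon^2/\sigma^2\le CM$.

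The shift preserves the first $4N$ observations at $z_j$ and all observations elsewhere. It therefore preserves $\mathcal A_j$. By (S3),
$$\mathbb P(f-\psi\in\mathcal E,\ \mathcal A_j)\ge e^{-Cp}.$$
On this event, $z_j$ beats every other point by at least $\epsilon$, and it receives at most $4N\le T/4$ of the first $T/2$ queries. Hence
$$\mathbb ER_T\ge e^{-Cp}\,\epsilon T/4\ge T^{1-C/\log\log T}/\sqrt\beta.$$
This proves (a). ∎

### D.2 Too Much Inflation

Now set
$$n=\big\lfloor\min\{T/2,(\beta/\ell)^{2d/3}\}\big\rfloor,\qquad\epsilon=\ell^{-d}.$$
If $n<\ell^{2d^2}$, then (b) holds because the first query is independent of $f$ and has expected regret at least $c$. Assume otherwise, so that $h:=n^{-1/d}\le\epsilon^2$.

Fix $n$ queries in the second half. For each, let $x'$ maximize $s$ over $\mathcal X$. Call the query *lucky* if $e(x')\ge s(x')$. Given the past, this has probability at least $0.15$. Using Lemma 5, Markov's inequality and a Chernoff bound, the following hold together with probability at least $\frac12$:

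- $N_\epsilon\le C\ell^{d-1}$;
- $E^f$ and $E^g$ hold for every query;
- at least $n/10$ of the fixed queries are lucky.

We claim that on this event at least $n/20$ queries fall outside $\mathcal X_\epsilon$. Suppose not.

There are at least $ch^{1-d}$ disjoint balls of radius $h$ centered in $\mathcal X\cap V$. At most $CN_\epsilon(\epsilon^2/h)^{d-1}$ of them meet $\mathcal X_\epsilon$, which is fewer than half. So one of these balls receives at most $Cnh^{d-1}=C/h$ queries in total.

Let $x$ be its center, and let $\psi$ be a bump supported in it with $\psi(x)=1$. Since $\psi(x)=\nu(\psi)+\sum_iw_i\psi(x_i)$, Cauchy–Schwarz and (2) give, in every iteration,
$$v(x)\ge\Big(\|\psi\|_{\mathcal H}^2+\sigma^{-2}\sum_i\psi(x_i)^2\Big)^{-1}\ge ch.$$
By Theorem 1, $s(x')\ge ch^{3/2}\ge c\ell/\beta$. In the second half, therefore, $\beta_ts(x')\ge4\kappa$. A lucky query $x_q$ then satisfies
$$\kappa\beta_ts_q\ge\beta_te(x_q)\ge\beta_ts(x')-2\kappa\ge\tfrac12\beta_ts(x').$$
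Thus $s_q\ge\tau:=ch^{3/2}/\kappa$, and $\tau\le\epsilon^3$. By Lemma 4, the number of such queries inside $\mathcal X_\epsilon$ is at most
$$CN_\epsilon\tau^{-2d/3}\epsilon^{2\gamma}\le C\ell^{d-1}\ell^{d/3}\ell^{-2d}\,n<n/20.$$
So more than $n/20$ lucky queries fall outside $\mathcal X_\epsilon$, a contradiction.

Hence $\mathbb ER_T\ge n\epsilon/40$, which proves (b). ∎
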